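\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vek}{\operatorname{vec}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ts}{\theta^\star}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textbf{#1}}

\title{Closed-Loop Learning from Bilinear Observations:\\ A Polynomial-Time Algorithm and the Price of Feedback}
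\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study identification and prediction for a linear system with bilinear observations when the inputs are generated by feedback from past outputs. Least squares is then inconsistent, even under persistent excitation. We show that the difficulty of the problem is governed by the resolution $\gamma$ at which the policy reads the outputs. We give a polynomial-time algorithm that works for every stable Gaussian system with $p$ inputs and every policy of resolution $\gamma$. It estimates the Markov parameters with squared error $\tilde O(p^2/\gamma^2)$ in the ellipsoidal norm defined by the inputs, and it has regret $\tilde O(p^2/\gamma^2)$ against the Kalman filter. The policy may be unknown, deterministic and nonlinear, and it need not explore. The estimation bound is minimax optimal in $p$ and $\gamma$. If learning parity with noise is hard, the exponent of $\gamma$ in the regret is optimal among efficient algorithms, although an inefficient algorithm can remove the dependence on $\gamma$. The main tool is an estimating equation that remains valid under feedback and needs no initial guess of the system.
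\end{abstract}

\section{Introduction}

Measuring a system can change it. A recommender learns about a user by showing items, and those items may shift the user's taste. Sattar, Jedra and Dean~\cite{SJD} model this with a linear system whose input $u_t$ both drives a hidden state $x_t$ and selects the measured quantity $u_t^\top Cx_t$. The Markov parameters describe the effect of the probes on the state, and \cite{SJD} bounds the error of their least-squares estimate in an ellipsoidal norm defined by the inputs.

In the applications behind this model, probes are chosen in response to earlier measurements. A correlation between past probes and the present state then has two explanations: the probes may have moved the state, or they may have followed it. The ellipsoidal bound of \cite{SJD} is intended to be independent of how the data were collected. Its proof, however, requires the noise to remain centered given the whole input sequence, and feedback violates this. In Section~\ref{sec:ls} we show that one bit of feedback makes least squares report an effect that does not exist. We ask whether another efficient estimator has such a guarantee in closed loop. We also address the question, raised in \cite{SJD}, of how well outputs can be predicted when the dynamics are unknown.

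Later work has kept the least-squares estimator. The explore-then-commit method of \cite{Choi} and the tutorial \cite{Tutorial} apply it to exploratory inputs. The closest result on adaptive inputs is due to Hwang et al.~\cite{Hwang}. Their learner commits to long blocks of inputs and discards the start of each block, so feedback never acts within the memory of the system. Liu and Khosravi~\cite{LK} formulate maximum likelihood and EM estimators, which involve nonconvex optimization. The controllers studied in \cite{Sep,Cao,Gaps} do use feedback at every step. We know of no efficient method with guarantees for learning from the data they generate.

With \emph{linear} observations, closed-loop identification is classical \cite{GLS,FL}. Linear feedback can destroy identifiability, and nonlinear feedback can restore it. Finite-sample results for that setting \cite{Lale,TP,Ghai} regress the output on past inputs and outputs, which works because the steady-state Kalman predictor is a fixed linear filter. With bilinear observations, the Kalman gain depends on past inputs through a Riccati recursion, so there is no fixed filter to learn.

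\medskip\noindent\textbf{Contributions:} We say that a policy has resolution $\gamma$ if it reads the outputs through a quantizer whose cells have length at least $\gamma$. This includes open-loop inputs, thresholded responses, and any controller placed behind an analog-to-digital converter. The learner records the outputs themselves.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Learning under feedback:} One polynomial-time algorithm attains squared ellipsoidal error $\tilde O(p^2/\gamma^2)$ and regret $\tilde O(p^2/\gamma^2)$ against the Kalman filter, under every policy of resolution $\gamma$ (Theorem~\ref{thm:main}). It does not use the policy or recover a state-space model. To our knowledge, these are the first such guarantees under feedback at every step.
\item \textbf{The statistical price of feedback:} No estimator of the Markov parameters improves on the order $p^2/\gamma^2$ (Theorem~\ref{thm:minimax}).
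\item \textbf{The computational price of feedback:} For prediction, unlimited computation removes the factor $\gamma^{-2}$ (Proposition~\ref{prop:ineff}). Under a standard assumption, no efficient algorithm improves its exponent (Theorem~\ref{thm:hard}).
\end{itemize}

The algorithm uses several known ideas. We condition on what the policy has seen, as in selective inference~\cite{LSST}. We then integrate by parts against a cutoff function, as in score matching on truncated domains \cite{Hyv,LKW}. Score matching is convex when the \emph{inverse} covariance is linear in the parameters~\cite{ForbesL}, but here it is the covariance that is linear. We therefore replace the gradient of a loss by a vector field that is positively correlated with the parameter error, in the spirit of \cite{KKKS,JN}. Constructing this field is the main new step. We pass it to the online Newton step~\cite{HAK}, which was applied to censored linear dynamics in~\cite{Ple}.

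Section~\ref{sec:problem} defines the problem and the algorithm. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} discusses their limits.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, and $[t]=\{1,\dots,t\}$. For a set $I$ of times, $y_I$ is a subvector and $K_I$ is a principal submatrix. The horizon is $T\ge3$, and $H\ge 3$ is the stability parameter of Assumption~\ref{as:sys}. The notation $a\lesssim b$, or $a=\tilde O(b)$, means $a\le (H\log T)^{c_0}b$ for an absolute constant $c_0$. It hides no dependence on $p$, $\gamma$, the number of Markov parameters, or the state dimension.

\section{Problem Formulation}\label{sec:problem}

The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t,
\end{equation}
with $u_t\in\R^p$, $y_t\in\R$, $x_0=0$, and $u_t=0$ for $t\le0$. The learner observes $(u_t,y_t)_{t=1}^T$.

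\begin{assumption}[Stability and noise]\label{as:sys}
The noises $w_t\sim\Nc(0,\Sigma_w)$ and $z_t\sim\Nc(0,\sigma^2)$ are all independent. For a known $H\ge3$, we have $1\le\sigma\le H$, and the matrices $G_j=CA^{j-1}B$ and $F_j=CA^{j-1}\Sigma_w^{1/2}$ satisfy $\|G_j\|,\|F_j\|\le He^{-j/H}$ for all $j\ge1$.
\end{assumption}

Let $\Sc(p,H)$ be the class of such systems, of any state dimension. Every Gaussian system with $\rho(A)<1$ and $\sigma>0$ belongs to one of these classes after the output is rescaled.

\begin{assumption}[Feedback of resolution $\gamma$]\label{as:pol}
Let $\gamma\in(0,1]$. There is a known partition of $\R$ into intervals of length at least $\gamma$ such that
\[
u_t=\pi_t\big(\zeta,\mathrm{cell}(y_1),\dots,\mathrm{cell}(y_{t-1})\big),\qquad \|u_t\|\le1 .
\]
Here $\mathrm{cell}(y)$ is the interval containing $y$, the seed $\zeta$ is independent of the noise, and the maps $\pi_t$ are measurable.
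\end{assumption}

The maps $\pi_t$ are unknown and may depend on the true system. Open-loop inputs and one-bit feedback both have $\gamma=1$. A policy that reads the outputs exactly is said to have resolution $0$.

We consider two objectives. For \emph{identification}, fix $L\in[T]$ and let $G=[G_1\ \cdots\ G_L]$. Let $\bar u_{t-1}$ stack $u_{t-1},\dots,u_{t-L}$, let $\tilde U$ have rows $(\bar u_{t-1}\otimes u_t)^\top$ for $t\in[T]$, and put $\tilde V=\tilde U^\top\tilde U$. Following \cite{SJD}, we measure the error by
\[
\|\vek(\hat G-G)\|_{\tilde V}^2=\sum_{t=1}^T\big(u_t^\top(\hat G-G)\bar u_{t-1}\big)^2 .
\]
For \emph{prediction}, the learner announces $\hat y_t$ after seeing $u_t$ and before seeing $y_t$. Let $\Fc_t$ be generated by $\zeta,y_1,\dots,y_t$. The Kalman filter with the true parameters predicts $m_t=\E[y_t\mid\Fc_{t-1}]$, and the regret is
\[
\Reg_T=\sum_{t=1}^T\E\big[(\hat y_t-y_t)^2-(m_t-y_t)^2\big]=\sum_{t=1}^T\E(\hat y_t-m_t)^2 .
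\]

\subsection{Least Squares under Feedback}\label{sec:ls}
Take the scalar system with $A=1/2$, $B=0$, $C=1$ and unit noise variances. Let $u_t=1$ for odd $t$ and $u_t=\sign(y_{t-1})$ for even $t$. With $L=1$ there is no truncation error, and $\tilde V=T-1$. The least-squares estimate is
\[
\frac1{T-1}\sum_{t=2}^T\big(u_{t-1}x_t+u_tu_{t-1}z_t\big)\ \longrightarrow\ \tfrac18\,\E[x\sign(x+z)]>0,
\]
where $x$ has the stationary law of the state and $z\sim\Nc(0,1)$ is independent of it. The true value is $G=0$, so the squared ellipsoidal error grows linearly in $T$.

\subsection{Estimation within Quantizer Cells}\label{sec:alg}
Set
\begin{gather*}
\kappa=2H^4,\qquad \nu=\frac1{8H^5},\qquad N=\Big\lceil\frac{3\log T}{\nu}\Big\rceil,\qquad W=2N,\\
Y=1+H^2+\frac{16\kappa^2}{\nu}\sqrt{\log T},\qquad h=\frac{\gamma\nu}{12WY}.
\end{gather*}

\noindent\textbf{Parameters.} We learn the Markov parameters together with the noise autocovariances. A parameter is a tuple $\theta=(\sigma^2,G_1,\dots,G_W,R_0,\dots,R_{W-1})$, viewed as a Euclidean vector, with $R_0$ symmetric and $R_{-j}=R_j^\top$. The true parameter $\ts$ has $R_i=\sum_{j\ge1}F_{j+i}F_j^\top$. It lies in the convex set
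\[
\Theta=\big\{\theta:\ 1\le\sigma^2\le H^2,\ \ \|G_j\|\le H,\ \ \|R_j\|\le H^3,\ \ [R_{s-r}]_{s,r\in[W]}\succeq0\big\}.
\]
At time $t$ we use the window $I=\{t-W+1,\dots,t\}$. For $s,r\in I$, define
\[
\mu_I(\theta)_s=\sum_{j=1}^Wu_s^\top G_ju_{s-j},\qquad K_I(\theta)_{sr}=\sigma^2\mathbf 1_{s=r}+u_s^\top R_{s-r}u_r .
\]
Both maps are linear in $\theta$, and $K_I(\theta)\succeq\Id$ on $\Theta$. For $\theta\in\Theta$, the (negative) score is
\[
\alpha^\theta=K_I(\theta)^{-1}\big(y_I-\mu_I(\theta)\big).
\]
Write the last column of $K_I(\theta)^{-1}$ as $\phi^\theta/v^\theta$, where the last entry of $\phi^\theta$ is $1$. Then $1\le v^\theta\le\kappa$. The prediction of the model $\theta$ is
\[
m_t(\theta)=y_t-(\phi^\theta)^\top\big(y_I-\mu_I(\theta)\big),
\]
in which $y_t$ cancels.

\medskip\noindent\textbf{The update direction.} Cut each quantizer interval into \emph{fine cells} with lengths in $[h/2,h]$. Let $Q\subset\R^I$ be the product of the fine cells containing the entries of $y_I$. Let $\Ec_t$ be the event that the fine cells of $y_1,\dots,y_t$ all lie in $[-Y,Y]$. Define a cutoff on $Q$ and a diagonal weight matrix by
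\[
\psi(y)=\min\Big\{1,\frac{4W}h\operatorname{dist}(y,\partial Q)\Big\},\qquad D_{ss}=e^{-\nu\max\{0,\,t-N+1-s\}} .
\]
Given the current parameter $\theta_t$, define the vector $g_t$ by requiring that, for all $\Delta$,
\begin{equation}\label{eq:g}
\langle g_t,\Delta\rangle=\mathbf 1_{\Ec_t}\Big(\dv(\psi f_\Delta)-\psi\,(\alpha^{\theta_t})^\top f_\Delta\Big),\qquad
f_\Delta=D^2\big(K_I(\Delta)\alpha^{\theta_t}+\mu_I(\Delta)\big).
\end{equation}
The divergence is taken in $y_I$, with the inputs and $\theta_t$ held fixed. The right side is linear in $\Delta$ and can be computed from the data.

Two facts explain this choice. First, the policy issues the same inputs for every $y_I\in Q$. The outputs therefore have a Gaussian density on $Q$, and integration by parts turns the divergence into an inner product with the true score. Second, linearity gives
\begin{equation}\label{eq:key}
K_I(\theta-\ts)\alpha^\theta+\mu_I(\theta-\ts)
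=y_I-\mu_I(\ts)-K_I(\ts)\alpha^\theta
=K_I(\ts)\big(\alpha^{\ts}-\alpha^\theta\big).
\end{equation}
As a result, the mean of $\langle g_t,\theta_t-\ts\rangle$ is essentially a positive definite quadratic form in the score error, however far $\theta_t$ is from $\ts$. The matrix $D$ suppresses the influence of outputs preceding the window.

\medskip\noindent\textbf{The algorithm.} If $\gamma<T^{-1/2}$, return $\hat y_t=0$ and $\hat G=0$. Otherwise let $\eta=\gamma^2/(480\Gamma)$, where $\Gamma$ is the fixed power of $H\log T$ in \eqref{eq:second} below. For $t<2W$, set $\hat y_t=0$, $S_t=\Id$ and $\hat\phi_t=e_t\in\R^T$. For $2W\le t<3W$, let $\theta_t$ be any fixed point of $\Theta$. For $t=2W,\dots,T$:
\begin{enumerate}[itemsep=1pt]
\item Predict $\hat y_t=m_t(\theta_t)$. Let $\hat\phi_t\in\R^T$ equal $\phi^{\theta_t}$ at the last $N$ times of $I$, and zero elsewhere.
\item Observe $y_t$, compute $g_t$, and set
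\[
S_t=S_{t-W}+g_tg_t^\top,\qquad \theta_{t+W}=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_t+\eta^{-1}S_t^{-1}g_t\big\|_{S_t}.
\]
\end{enumerate}
The delay $W$ ensures that $\theta_t$ depends only on outputs preceding its window. Finally, let $\hat\Phi$ have rows $\hat\phi_t^\top$, and return
\begin{equation}\label{eq:Ghat}
\hat G\in\arg\min\Big\{\big\|y-\hat y-\hat\Phi\big(y-\tilde U\vek(G')\big)\big\|:\ \|G'_j\|\le He^{-j/H}\text{ for }j\in[L]\Big\}.
\end{equation}
Every step is linear algebra or the minimization of a convex quadratic under linear matrix inequalities. The running time is thus polynomial in $p$, $H$ and $T$. As is customary, we treat these convex programs as solved exactly.

\section{Main Results on Closed-Loop Learning}\label{sec:results}

\subsection{Data-dependent Error Bounds and Regret}

\begin{theorem}[Learning under feedback]\label{thm:main}
Under Assumptions~\ref{as:sys} and~\ref{as:pol}, the algorithm of Section~\ref{sec:alg} satisfies
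\[
\E\|\vek(\hat G-G)\|^2_{\tilde V}\lesssim\frac{p^2}{\gamma^2}+Te^{-2L/H}
\qquad\text{and}\qquad
\Reg_T\lesssim\frac{p^2}{\gamma^2}.
\]
\end{theorem}

No excitation condition is needed. The first bound consists of a noise term and a truncation term, like the open-loop bound in \cite[Theorem~3.1]{SJD}. For $L\ge\frac H2\log T$, Markov's inequality gives a confidence ellipsoid of squared radius $\tilde O(p^2/(\delta\gamma^2))$ at level $1-\delta$. On the same event,
\[
\|\hat G-G\|_F\lesssim\frac{p}{\gamma\sqrt{\delta\,\lambda_{\min}(\tilde V)}}.
\]
Hence, whenever $\lambda_{\min}(\tilde V)$ grows linearly in $T$, the rate $1/\sqrt T$ holds in closed loop. The Ho--Kalman analysis in \cite[Section~4]{SJD} uses only a bound on $\|\hat G-G\|_F$, so it applies to this estimate too.

\subsection{The Price of Feedback}

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
There is an absolute constant $c>0$ with the following property. For $p\ge3$, $T\ge p^2$ and $\gamma\in[0,1]$, there is a deterministic policy of resolution $\gamma$ under which every estimator satisfies
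\[
\sup_{\Sc(p,3)}\E\|\vek(\hat G-G)\|_{\tilde V}^2\ge c\min\Big\{\frac{p^2}{\gamma^2},\frac Tp\Big\}.
\]
\end{theorem}

For $T\ge p^3/\gamma^2$ and $L\ge\frac H2\log T$, the minimax risk is therefore $p^2/\gamma^2$, up to a power of $H\log T$. At $\gamma=0$ it is linear in $T$, so some restriction on the feedback is necessary.

For prediction, feedback has no such statistical cost.

\begin{proposition}[Unlimited computation]\label{prop:ineff}
There is a predictor with $\Reg_T\lesssim p^2$ for every system in $\Sc(p,H)$ and every policy with $\|u_t\|\le1$, including those of resolution $0$.
\end{proposition}

That predictor searches over exponentially many models. To show that efficient predictors must pay $\gamma^{-2}$, we use the learning parity with noise assumption~\cite{BFKL} in its prediction form. For $s\in\{\pm1\}^d$ and $a\in\{0,1\}^d$, let $\chi_s(a)=\prod_is_i^{a_i}$.

\begin{assumption}[LPN]\label{as:lpn}
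Let $s$ be uniform. An example is a uniform $a$ together with the label $\chi_s(a)$, flipped independently with probability $1/4$. No randomized $\mathrm{poly}(d)$-time algorithm with access to examples predicts $\chi_s(a)$ at a fresh uniform $a$ with probability at least $3/4$ for all large $d$.
\end{assumption}

\begin{theorem}[Optimality among efficient predictors]\label{thm:hard}
Suppose Assumption~\ref{as:lpn} holds, and fix $c_1>0$ and $\epsilon\in(0,1)$. No predictor running in time $\mathrm{poly}(p,H,T,1/\gamma)$ guarantees
\[
\Reg_T\le(pH\log T)^{c_1}\,(T+\gamma^{-2})^{1-\epsilon}
\]
under Assumptions~\ref{as:sys} and~\ref{as:pol}. This holds even if the predictor knows the policy, $A$, $B$, $C$ and $\sigma$.
\end{theorem}

The theorem excludes both a smaller power of $1/\gamma$ and a regret of order $T^{1-\epsilon}$ that is uniform over policies.

\section{Proofs of Main Results}\label{sec:proofs}

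We first state three supporting lemmas, proved in Appendix~\ref{app}. They hold for every policy with $\|u_t\|\le1$, including those of resolution $0$.

Write $y_t=\mu_t+u_t^\top n_t+z_t$, where
\[
\mu_t=\sum_{j\ge1}u_t^\top G_ju_{t-j},\qquad n_t=\sum_{j=1}^tCA^{j-1}w_{t-j}.
\]
Define the random $T\times T$ matrix $K$ by $K_{sr}=\sigma^2\mathbf 1_{s=r}+u_s^\top\E[n_sn_r^\top]u_r$. This is the covariance the outputs would have if the realized inputs had been fixed in advance.

Write the last column of $K_{[t]}^{-1}$ as $\phi_t/v_t$, where the last entry of $\phi_t$ is $1$, and pad $\phi_t$ with zeros to length $T$. Let $\Phi$ have rows $\phi_t^\top$, and let $\Lambda=\mathrm{diag}(v_t)$. The triangular factorization of $K$ reads
\begin{equation}\label{eq:ldl}
\Phi K\Phi^\top=\Lambda .
\end{equation}

\begin{lemma}[Likelihood under feedback]\label{lem:lik}
Given $\zeta$, the density of $y_{[t]}$ at a point $y$ equals the $\Nc(\mu_{[t]},K_{[t]})$ density at $y$, where $\mu$ and $K$ are computed from the inputs the policy produces along $y$. Consequently $y_t-m_t=\phi_t^\top(y-\mu)$, and $\xi_t=(y_t-m_t)/\sqrt{v_t}$ is $\Nc(0,1)$ given $\Fc_{t-1}$.
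\end{lemma}

\begin{lemma}[Weighted positivity and decay]\label{lem:decay}
Let $M$ be $K_{[t]}$ or $K_I(\ts)$. Let $D'$ be a positive diagonal matrix with $|\log D'_{ss}-\log D'_{rr}|\le\nu|s-r|$, and put $M'=D'MD'^{-1}$. Then $\Id\preceq M\preceq\kappa\,\Id$, and
\[
x^\top M'x\ge\tfrac12\|x\|^2\ \ \text{for all }x,\qquad\|M'\|\le2\kappa,\qquad|(M^{-1})_{sr}|\le2e^{-\nu|s-r|}.
\]
Moreover, $y_{\max}=\max_t|y_t|$ satisfies $\E y_{\max}^4\lesssim1$ and $\PP(y_{\max}>Y-1)\le2T^{-7}$.
\end{lemma}

In particular $1\le v_t\le\kappa$. Together with \eqref{eq:ldl}, this gives
\begin{equation}\label{eq:Phi}
\|\Phi\|\le\sqrt\kappa,\qquad\|\Phi^{-1}\|\le\sqrt\kappa,\qquad|\Phi_{ts}|\le2\kappa e^{-\nu(t-s)}\quad(s\le t).
\end{equation}

\begin{lemma}[Window approximation]\label{lem:window}
For $t\ge2W$, let $\alpha=K_{[t]}^{-1}(y-\mu)_{[t]}$ and $\varepsilon_t=\alpha_I-\alpha^{\ts}$. Then $\E\|D\varepsilon_t\|^2\lesssim T^{-5}$.
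\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We have $\E m_t^2\le\E y_t^2\lesssim1$ and $\sum_j\|G_j\|\le H^2$. The zero outputs therefore incur both losses $\lesssim T$, which settles the case $\gamma<T^{-1/2}$.

Assume now that $\gamma\ge T^{-1/2}$. For $t\ge2W$, put
\[
\Delta_t=\theta_t-\ts,\qquad\delta_t=\alpha^{\ts}-\alpha^{\theta_t},\qquad a_t=\E\big[\mathbf 1_{\Ec_t}\|D\delta_t\|^2\big].
\]
Steps 1--4 bound $\sum_ta_t$. Steps 5 and 6 deduce the two claims.

\step{Step 1) Conditioning on the cells:}
Fix $t\ge 2W$. Let $\Gc$ be generated by $\zeta$, the outputs $y_1,\dots,y_{t-W}$, and the box $Q$. Write $\E_\Gc$ for conditional expectation given $\Gc$. The inputs $u_1,\dots,u_t$, the parameter $\theta_t$ and the event $\Ec_t$ are $\Gc$-measurable.

By Lemma~\ref{lem:lik}, the conditional density $\varrho$ of $y_I$ on $Q$ satisfies
\begin{equation}\label{eq:score}
\nabla\log\varrho=-\alpha_I .
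\end{equation}
We work on $\Ec_t$ through Step 3. By Lemma~\ref{lem:decay}, the absolute row sums of $K_{[t]}^{-1}$ are at most $6/\nu$. Thus $\|\alpha\|_\infty\le(6/\nu)(Y+H^2)\le12Y/\nu$ throughout $Q$. It follows that $\log\varrho$ varies by at most $12WYh/\nu\le1$ on $Q$. Hence $\varrho$ is within a factor $e$ of the uniform density.

Let $\ell$ be a vector-valued affine function. If $Q$ has center $y^0$ and side lengths $h_s\ge h/2$, the uniform average of $\|\ell\|^2$ on $Q$ is
\[
\|\ell(y^0)\|^2+\frac1{12}\sum_{s\in I}h_s^2\|\partial_s\ell\|^2 .
\]
The cutoff $\psi$ equals $1$ on the concentric box scaled by $1-1/W$. That box contains at least a quarter of the volume of $Q$. By the displayed formula, the average of $\|\ell\|^2$ on it is at least a quarter of the average on $Q$. Since $16e^2<120$, we obtain
\begin{equation}\label{eq:affine}
\E_\Gc\big[\psi\|\ell\|^2\big]\ge\frac1{120}\E_\Gc\|\ell\|^2,\qquad
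\|\nabla\ell\|_F^2\le\frac{48e}{h^2}\,\E_\Gc\|\ell\|^2 .
\end{equation}

\step{Step 2) The mean of the update:}
Let $M'=DK_I(\ts)D^{-1}$ and $f=f_{\Delta_t}$. By \eqref{eq:key}, $f=DM'D\delta_t$. Given $\Gc$, both $f$ and $\delta_t$ are affine in $y_I$.

The field $\psi f$ is Lipschitz and vanishes on $\partial Q$. Integration by parts and \eqref{eq:score} give $\E_\Gc\dv(\psi f)=\E_\Gc[\psi\,\alpha_I^\top f]$. Since $\alpha_I-\alpha^{\theta_t}=\delta_t+\varepsilon_t$, Lemma~\ref{lem:decay} yields
\begin{align*}
\E_\Gc\langle g_t,\Delta_t\rangle
&=\E_\Gc\big[\psi\,(D\delta_t+D\varepsilon_t)^\top M'D\delta_t\big]\\
&\ge\E_\Gc\big[\psi\big(\tfrac12\|D\delta_t\|^2-2\kappa\|D\varepsilon_t\|\|D\delta_t\|\big)\big]\\
&\ge\tfrac14\E_\Gc\big[\psi\|D\delta_t\|^2\big]-4\kappa^2\,\E_\Gc\|D\varepsilon_t\|^2 .
\end{align*}
We apply \eqref{eq:affine} and recall that $g_t=0$ outside $\Ec_t$. This gives
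\begin{equation}\label{eq:first}
\E\langle g_t,\Delta_t\rangle\ge\frac{a_t}{480}-4\kappa^2\,\E\|D\varepsilon_t\|^2 .
\end{equation}

\step{Step 3) The second moment:}
On $\Ec_t$ we have $\|\alpha^{\theta_t}\|\lesssim1$ and $\|\nabla\psi\|\le4W/h\lesssim1/\gamma$. For any $\Delta$, the definition \eqref{eq:g} therefore gives
\begin{equation}\label{eq:gbound}
|\langle g_t,\Delta\rangle|\lesssim\gamma^{-1}\|f_\Delta\|+\|\nabla f_\Delta\|_F .
\end{equation}
Take $\Delta=\Delta_t$, and use $\|f\|\le2\kappa\|D\delta_t\|$ together with the second part of \eqref{eq:affine}. We get
\begin{equation}\label{eq:second}
\E\langle g_t,\Delta_t\rangle^2\le\Gamma\gamma^{-2}a_t,
\end{equation}
where $\Gamma\ge1$ is a fixed power of $H\log T$. This bound holds for any $\Gc$-measurable $\theta_t\in\Theta$, so $\Gamma$ does not depend on $\eta$.

If $\|\Delta\|\le1$, the entries of $K_I(\Delta)$ and $\mu_I(\Delta)$ are $\lesssim1$. The Jacobian of $\alpha^{\theta_t}$ has norm at most $1$. Hence \eqref{eq:gbound} also shows that $\|g_t\|\lesssim1/\gamma\le\sqrt T$.

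\step{Step 4) Summing the updates:}
Projection onto $\Theta$ does not increase the $S_t$-distance to $\ts$. Expanding the square gives
\[
\langle g_t,\Delta_t\rangle\le\frac\eta2\Big(\|\Delta_t\|^2_{S_{t-W}}-\|\Delta_{t+W}\|^2_{S_t}+\langle g_t,\Delta_t\rangle^2\Big)+\frac1{2\eta}g_t^\top S_t^{-1}g_t .
\]
Also $g_t^\top S_t^{-1}g_t\le\log\det S_t-\log\det S_{t-W}$. Both differences telescope within each residue class modulo $W$.

The set $\Theta$ has dimension $\lesssim p^2$ and squared diameter $\lesssim p$. The bound on $\|g_t\|$ then gives $\log\det S_t\lesssim p^2$. Summing over the $W$ classes,
\[
\sum_t\E\Big[\langle g_t,\Delta_t\rangle-\frac\eta2\langle g_t,\Delta_t\rangle^2\Big]\lesssim\frac{p^2}{\gamma^2}.
\]
By \eqref{eq:first}, \eqref{eq:second} and the choice of $\eta$, each summand is at least $a_t/960-4\kappa^2\E\|D\varepsilon_t\|^2$. Lemma~\ref{lem:window} now gives $\sum_ta_t\lesssim p^2/\gamma^2$.

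We have $\|\delta_t\|\lesssim1+y_{\max}$ and $\PP(\Ec_t^c)\le2T^{-7}$. By Cauchy--Schwarz, removing the indicators from $\sum_ta_t$ costs $\lesssim1$. Let $J$ consist of the last $N$ times of $I$, where $D_{ss}=1$. A second use of Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:scores}
\sum_{t\ge2W}\E\big\|(\alpha_I-\alpha^{\theta_t})_J\big\|^2\lesssim\frac{p^2}{\gamma^2}.
\end{equation}

\step{Step 5) Predictions and filters:}
Put $\hat v_t=v^{\theta_t}$. Given $\Fc_{t-1}$, both scores are affine in $y_t$ on the whole real line. Thus
\[
(\alpha_I-\alpha^{\theta_t})_J=b_0+b_1(y_t-m_t),\qquad b_1=\big(\phi_t/v_t-\hat\phi_t/\hat v_t\big)_J,
\]
where $b_0$ and $b_1$ are $\Fc_{t-1}$-measurable. The last entry of $b_0$ is $(\hat y_t-m_t)/\hat v_t$. The conditional mean square of the left side is $\|b_0\|^2+v_t\|b_1\|^2$, and $v_t,\hat v_t\in[1,\kappa]$. The times $t<2W$ contribute $\lesssim1$ to the regret. Hence \eqref{eq:scores} proves $\Reg_T\lesssim p^2/\gamma^2$.

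The same bound controls the filters. The last entry of $b_1$ is $1/v_t-1/\hat v_t$, and
\[
(\hat\phi_t-\phi_t)_J=-\hat v_tb_1+\hat v_t(1/v_t-1/\hat v_t)(\phi_t)_J .
\]
The norm of this vector is therefore $\lesssim\|b_1\|$. By \eqref{eq:Phi}, the entries of $\phi_t$ outside $J$ have $\ell_1$-norm $\lesssim T^{-3}$. The times $t<2W$ again contribute $\lesssim1$. Consequently
\begin{equation}\label{eq:Xi}
\E\,\Xi\lesssim\frac{p^2}{\gamma^2},\qquad\text{where}\quad\Xi=\sum_{t=1}^T\|\phi_t-\hat\phi_t\|_1^2 .
\end{equation}

\step{Step 6) Markov parameters:}
Let $\mu^L=\tilde U\vek(G)$ and $\beta=\tilde U\vek(\hat G-G)$. We must bound $\E\|\beta\|^2$. We have
\[
\|\mu^L\|_\infty\le H^2,\qquad\|\beta\|_\infty\le2H^2,\qquad\|\mu-\mu^L\|_\infty\le H^2e^{-L/H}.
\]
Since $y-m=\Phi(y-\mu)$, the residual in \eqref{eq:Ghat} at the true $G$ is
\[
r=(m-\hat y)+(\Phi-\hat\Phi)(y-\mu^L)-\Phi(\mu-\mu^L).
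\]
The residual at $\hat G$ is $r+\hat\Phi\beta$, so optimality gives $\|\hat\Phi\beta\|\le2\|r\|$. Also $\|(\Phi-\hat\Phi)x\|\le\sqrt\Xi\,\|x\|_\infty$ for every $x$. By \eqref{eq:Phi},
\[
\|\beta\|\le\sqrt\kappa\,\|\Phi\beta\|\le\sqrt\kappa\,\big(2\|r\|+2H^2\sqrt\Xi\big).
\]
On $\Ec_T$ we have $\|y\|_\infty\le Y$, and hence
\[
\|\beta\|^2\lesssim\|\hat y-m\|^2+\Xi+Te^{-2L/H}.
\]
The complement of $\Ec_T$ contributes at most $8H^4T^{-6}$ to $\E\|\beta\|^2$. The regret bound and \eqref{eq:Xi} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We construct systems in which the effect of the input cancels a correlation in the noise, up to rounding error. We then compare neighboring systems, as in Assouad's method~\cite{Tsy}.

\step{Step 1) Systems:}
Let $d=\lfloor p/3\rfloor$, and ignore any leftover input coordinates. There is an absolute constant $c_2$ such that the set
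\[
\mathcal A_0=\{S\in\{\pm1\}^{d\times d}:\|S\|\le c_2\sqrt d\}
\]
contains at least half of all sign matrices \cite[Theorem~4.4.5]{Ver}. Put $\lambda=1/((c_2+2)\sqrt d)$, and let $\mathcal A$ be the set of sign matrices with $\|\lambda S\|\le1$. It contains $\mathcal A_0$ and every matrix obtained from a member of $\mathcal A_0$ by flipping one entry.

For $S\in\mathcal A$, split the state and input into three blocks in $\R^d$. Take $C=\Id$, $\sigma=1$, and
\[
x^{(1)}_{t+1}=\omega_t\sim\Nc(0,\Id),\qquad x^{(2)}_{t+1}=\lambda Sx_t^{(1)},\qquad x_{t+1}^{(3)}=\tfrac12\lambda Su_t^{(1)} .
\]
Only $G_1,F_1,F_2$ are nonzero, and their norms are at most $1$. The system therefore lies in $\Sc(p,3)$.

\step{Step 2) Policy:}
For each $(i,j)\in[d]^2$, run
\[
k=\min\big\{\lfloor(\lambda\gamma)^{-2}\rfloor,\ \lfloor T/(2d^2)\rfloor\big\}\ge1
\]
episodes of two steps. Use zero inputs afterwards.

In an episode, the first input is $(e_j,0,0)$, and it returns $y\sim\Nc(0,2)$. Let $q=\gamma\lfloor y/\gamma\rfloor$, or $q=y$ if $\gamma=0$. The second input is $(0,e_i,-qe_i)/\sqrt{1+q^2}$. Episodes are independent. Given $y$, the second output is Gaussian with mean and variance
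\[
\frac{\lambda S_{ij}(y-q)}{2\sqrt{1+q^2}}\qquad\text{and}\qquad1+\frac{\lambda^2(d-1/2)}{1+q^2}.
\]

\step{Step 3) Flipping one entry:}
Let $S\in\mathcal A_0$, and let $S'$ differ from it at $(i,j)$. The first outputs of all episodes have the same law under $S$ and $S'$. Given these outputs, the KL divergence between the two laws of the data is at most $k\lambda^2\gamma^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\ell_{ij}(S)$ be the part of the loss incurred at the second steps of the $(i,j)$ episodes, when the truth is $S$. At such a step, the two true values of $u_t^\top G\bar u_{t-1}$ differ by $\lambda|q|/\sqrt{1+q^2}$. Thus every estimate satisfies
\[
\ell_{ij}(S)+\ell_{ij}(S')\ge\frac{\lambda^2}2\sum\frac{q^2}{1+q^2},
\]
where the sum runs over those $k$ episodes. Integrate against the minimum of the two conditional densities, and note that $y\le-1$ implies $q\le-1$. We get
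\[
\E_S\ell_{ij}(S)+\E_{S'}\ell_{ij}(S')\ge\frac{k\lambda^2}8\,\PP(y\le-1)\ge\frac{k\lambda^2}{40}.
\]
Sum over $S\in\mathcal A_0$. Each member of $\mathcal A$ appears at most twice, and $|\mathcal A_0|\ge|\mathcal A|/2$. Summing also over $(i,j)$ shows that the average risk on $\mathcal A$ is at least $d^2k\lambda^2/160$. This is at least $c\min\{p^2/\gamma^2,T/p\}$. \qed

\subsection{Proof of Proposition~\ref{prop:ineff}}

Predict zero for $t<2W$. If $p>T$, predict zero throughout, so assume $p\le T$.

The last entry of $\varepsilon_t$ has conditional mean $(m_t(\ts)-m_t)/v^{\ts}$ given $\Fc_{t-1}$. Lemma~\ref{lem:window} therefore gives $\E(m_t(\ts)-m_t)^2\lesssim T^{-5}$. Since $K_I(\theta)\succeq\Id$ on $\Theta$, we also have
\[
|m_t(\theta)-m_t(\theta')|\lesssim(1+y_{\max})\|\theta-\theta'\|.
\]
There is a $T^{-1}$-net $\Theta'$ of $\Theta$ with $\log|\Theta'|\lesssim p^2$. It contains a point $\theta'$ with $\sum_{t\ge 2W}\E(m_t(\theta')-m_t)^2\lesssim1$.

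Clip the outputs and the predictions $m_t(\theta)$, $\theta\in\Theta'$, to $[-Y,Y]$, and run exponential weights. For square loss on this interval, the cumulative loss exceeds that of any expert by at most $8Y^2\log|\Theta'|$ \cite[Section~3.3]{CBL}. Clipping is a contraction, so it does not increase an expert's loss. Replacing the clipped outputs by the true ones increases the learner's loss by at most $4Ty_{\max}^2\mathbf 1\{y_{\max}>Y\}$. This has expectation $\lesssim1$ by Lemma~\ref{lem:decay}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

The policy links $d$ hidden vectors in a chain, so that the correlation between its ends is a parity of secret signs. Feedback prevents the individual links from revealing those signs. The chaining is analogous to entanglement swapping~\cite{ZZHE}. In the reduction, reals are represented with polynomially many bits, which makes sampling errors negligible.

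\step{Step 1) System:}
Let $d\ge2$ and $\ell=d(d+1)/2+1$. Each noise vector consists of independent $P_1,\dots,P_d\sim\Nc(0,2d^2\Id_d)$, followed by $s_1P_1,\dots,s_dP_d$. The state is a shift register holding the last $\ell$ noise vectors. Take $B=0$, $C=\Id$ and $\sigma=1$. Then $p=2d^2\ell$, and only $\Sigma_w$ depends on $s$. We have $\|F_j\|=2d$ for $j\le\ell\le d^2$ and $F_j=0$ afterwards. Assumption~\ref{as:sys} thus holds with $H=3d^2$.

\step{Step 2) Policy:}
An episode lasts $\ell$ steps and probes a single noise vector as it moves through the register. Episodes are therefore independent.

At the start of an episode, the policy draws a uniform $a\in\{0,1\}^d$. Put $\tau_i=s_i^{a_i}$, $\omega_i=P_i/\sqrt2$ and $\omega_{d+1}=0$. For any unit vector $v$, the policy can measure $v^\top(\tau_i\omega_i-\omega_{i+1})$ without knowing $s$. It places $v/\sqrt2$ on $P_i$ or on $s_iP_i$, according to $a_i$, and places $-v/\sqrt2$ on $P_{i+1}$ if $i<d$.

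Let $\Vc_1=\R^d$. In stage $i=1,\dots,d$, the policy measures $\tau_i\omega_i-\omega_{i+1}$ along an orthonormal basis of $\Vc_i$. The outputs are the coordinates of a vector $X_i\in\Vc_i$. Rounding them down to multiples of $\gamma$ gives $\bar X_i$, with $\|X_i-\bar X_i\|\le\gamma\sqrt d$. For $i<d$, let $\Vc_{i+1}$ be a hyperplane of $\Vc_i$ orthogonal to $\bar X_i$, chosen by a fixed efficient rule.

The space $\Vc_d$ is spanned by a unit vector $v$. The last step measures $\lambda v^\top\omega_1$, where $\lambda=d^{-4}$. This policy has resolution $\gamma$.

\step{Step 3) Conditional laws:}
First consider the scalar chain with independent $\omega_i\sim\Nc(0,d^2)$ for $i\le d$:
\[
Z_i=\tau_i\omega_i-\omega_{i+1}+z_i\quad(i\le d),\qquad Z_{d+1}=\lambda\omega_1+z_{d+1}.
\]
Given its predecessors, $Z_i$ has mean $\sum_{j<i}c_{ij}Z_j$ and variance $\varsigma_i^2\ge1$. The covariance of the chain dominates $\Id$, so $\sum_jc_{ij}^2\le\operatorname{Var}Z_i\le3d^2$.

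For $i\le d$, multiply $\omega_i$ by $\tau_1\cdots\tau_{i-1}$ and $Z_i$ by $\tau_1\cdots\tau_i$. This removes all signs from the chain. Hence the $\varsigma_i$ do not depend on $\tau$, and
\[
c_{d+1,d}=\lambda r\chi_s(a),\qquad r=(\Omega^{-1})_{1d}.
\]
Here $\Omega$ is the posterior precision of the unsigned $\omega$ given $Z_1,\dots,Z_d$. It is tridiagonal, with off-diagonal entries $-1$ and diagonal $(1+d^{-2},2+d^{-2},\dots,2+d^{-2})$.

To bound $r$, set $b_0=b_1=1$ and $b_{i+1}=(2+d^{-2})b_i-b_{i-1}$. Then $\Omega(b_1,\dots,b_d)^\top=b_{d+1}e_d$, so $r=1/b_{d+1}$. Induction gives $1\le b_{i+1}/b_i\le1+i/d^2$. Thus $r\in[1/e,1]$.

By Lemma~\ref{lem:lik}, we may compute the conditional law of each stage as though the nested subspaces had been fixed in advance. Let $\Pi_i$ be the projection onto $\Vc_i$. For fixed subspaces, the components of $X_1,\dots,X_i$ along an orthonormal basis of $\Vc_i$ are independent copies of the scalar chain. They are also independent of the remaining components. Therefore
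\[
X_i\mid\text{past}\ \sim\ \Nc\Big(\sum_{j<i}c_{ij}\Pi_iX_j,\ \varsigma_i^2\Pi_i\Big).
\]
Likewise, the last output has mean $\sum_{j\le d}c_{d+1,j}v^\top X_j$ and variance $\varsigma_{d+1}^2\le2$.

For $j<i\le d$ we have $\Pi_i\bar X_j=0$, so $\|\Pi_iX_j\|\le\gamma\sqrt d$. The mean of each $X_i$ thus has norm at most $\sqrt3\,d^2\gamma$. With $X=v^\top X_d$, the mean of the last output satisfies
\begin{equation}\label{eq:parity}
|m_t-\lambda r\chi_s(a)X|\le\sqrt3\,d^2\gamma .
\end{equation}

Define an \emph{ideal process} with the same policy and variances, in which each $X_i$ has mean zero and the last output has mean $\lambda r\chi_s(a)X$. By the chain rule, the KL divergence between the real and ideal processes is at most $3d^5\gamma^2$ per episode.

Run $k=d^{2b}$ episodes, where $b$ is a large fixed integer. Set $T=k\ell$ and $\gamma=d^{-b-3}$. The total divergence is at most $3/d$, so the total variation distance is $o(1)$.

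\step{Step 4) Simulation from noisy parities:}
Take an LPN example $(a,\chi')$. Everything in an ideal episode except its last output can be sampled from $a$ alone.

Put $\bar m=\lambda rX$. The last output should have law $\Nc(\chi_s(a)\bar m,\varsigma_{d+1}^2)$. Its absolute value $U$ has a law that does not depend on $s$, so we can sample it. Given $U$, its sign should have mean $\chi_s(a)\tanh(\bar mU/\varsigma_{d+1}^2)$. The label $\chi'$ has mean $\chi_s(a)/2$. We therefore multiply $\chi'$ by an independent sign with mean $2\tanh(\bar mU/\varsigma^2_{d+1})$.

This is possible, and exact, whenever $|\bar m|U\le1/2$. That condition holds if $|X|\le d^2$ and $U\le d$, so it fails with probability $e^{-\Omega(d^2)}$. We can thus simulate all $k$ episodes in polynomial time with total variation error $o(1)$.

\step{Step 5) Predicting a parity:}
Suppose the predictor in the statement exists. We have $T+\gamma^{-2}\le2d^6k$, and $p,H$ are fixed polynomials in $d$. For $b$ large enough, its regret is therefore $o(\lambda^2k)$, and the right side of \eqref{eq:parity} is $o(\lambda)$.

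At the last step of a uniformly chosen episode of the real process, $\E(\hat y_t-m_t)^2=o(\lambda^2)$. The variable $X$ is conditionally Gaussian with variance at least $1$, so $\PP(|X|\le0.1)\le0.08$. By \eqref{eq:parity},
\[
\PP\big(\sign(\hat y_tX)=\chi_s(a)\big)\ge0.92-o(1).
\]
Given a fresh $a$, choose an episode uniformly and simulate the earlier ones from examples. Simulate the chosen episode with this $a$ up to its last input, which requires no label. Return $\sign(\hat y_tX)$. The answer is correct with probability at least $0.92-o(1)$, contradicting Assumption~\ref{as:lpn}. \qed

\section{Conclusion and Discussion}\label{sec:conclusion}

Linear dynamics can be learned efficiently from bilinear observations collected under any policy of finite resolution. The variation of the outputs within the quantizer cells is invisible to the policy, and it suffices to separate the effect of the probes from correlation in the noise. Feedback costs a factor $\gamma^{-2}$. This cost is statistical for identification and, under LPN, computational for prediction. In particular, an operator can make any bounded-input controller compatible with learning by rounding what it reads to multiples of $T^{-a}$, for a fixed $a\in(0,1/2)$, and logging the unrounded outputs.

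Several questions remain. Our proof uses Gaussian noise, whereas the open-loop analysis of \cite{SJD} needs only finite variances. The power of $H\log T$ in our bounds is large, and we have not optimized it. We also assume strict stability and a known quantizer. It would be useful to know what can be learned efficiently when the quantizer is unknown, or when the log contains only the quantized outputs.

\appendix
\section{Proofs of Supporting Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:lik}}
This is the standard fact that an adaptive design does not alter the likelihood; compare \cite{Rubin}. Given $\zeta$ and the whole process $(n_s)$, the density of $y_{[t]}$ is
\[
\prod_{s\le t}\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(y_s-\mu_s-u_s^\top n_s)^2}{2\sigma^2}\Big),
\]
where $u_s$ and $\mu_s$ are functions of $\zeta$ and $y_{[s-1]}$. Fixing $y$ fixes the inputs. The average over $(n_s)$ is then the same integral as for deterministic inputs, and it gives the stated density. Since $u_t$ does not depend on $y_t$, dividing the densities for $t$ and $t-1$ gives the usual Gaussian conditional law. \qed

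\subsection{Proof of Lemma~\ref{lem:decay}}
For $s\ge r$ we have $\E[n_sn_r^\top]=\sum_{j=1}^rF_{j+s-r}F_j^\top$. This matrix and the true $R_{s-r}$ both have norm at most $\frac12H^3e^{-(s-r)/H}$. The absolute row sums of $M$ are therefore at most
\[
H^2+\tfrac12H^3(1+2H)\le\kappa .
\]
Also $M\succeq\sigma^2\Id\succeq\Id$.

We now use the conjugation argument of Combes and Thomas~\cite{CT}. The absolute row and column sums of $M'-M$ are at most
\[
H^3\sum_{j\ge1}e^{-j/H}(e^{\nu j}-1)\le H^3\nu\sum_{j\ge1}je^{-j/(2H)}\le4H^5\nu=\tfrac12 .
\]
Thus $\|M'-M\|\le1/2$. This proves the bounds on $x^\top M'x$ and $\|M'\|$, and it gives $\|M'^{-1}\|\le2$. Taking $D'_{ss}=e^{\pm\nu s}$ yields the decay of $M^{-1}$, and with it \eqref{eq:Phi}.

By \eqref{eq:ldl} and Lemma~\ref{lem:lik},
\[
y-\mu=\Phi^{-1}\Lambda^{1/2}\xi=K\Phi^\top\Lambda^{-1/2}\xi .
\]
The absolute column sums of $\Phi$ are at most $4\kappa/\nu$, and $|\mu_t|\le H^2$. Hence
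\[
y_{\max}\le H^2+\frac{4\kappa^2}\nu\max_t|\xi_t| .
\]
The $\xi_t$ are independent standard Gaussians. This gives the moment bound, and the tail bound follows from $\PP(\max_t|\xi_t|>4\sqrt{\log T})\le2T^{-7}$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}
Let $I^c=[t-W]$. The rows of $K_{[t]}\alpha=(y-\mu)_{[t]}$ indexed by $I$ give
\begin{equation}\label{eq:win}
K_I(\ts)\varepsilon_t=\big(K_I(\ts)-K_I\big)\alpha_I-K_{I,I^c}\alpha_{I^c}+\big(\mu_I(\ts)-\mu_I\big).
\end{equation}
Every time in $I$ exceeds $W$, so the entries of $K_I(\ts)-K_I$ are at most $H^3e^{-2W/H}$ in absolute value. The entries of $\mu_I(\ts)-\mu_I$ are at most $H^2e^{-W/H}$. Both bounds are $\lesssim T^{-3}$.

Extend $D$ to $[t]$ by its defining formula. Its entries on $I^c$ are at most $e^{-\nu N}\le T^{-3}$. By Lemma~\ref{lem:decay},
\[
\|D_IK_{I,I^c}\alpha_{I^c}\|\le\|DK_{[t]}D^{-1}\|\,\|D_{I^c}\alpha_{I^c}\|\le2\kappa T^{-3}\|\alpha\| .
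\]
Multiply \eqref{eq:win} by $D_I$, and use $\|(D_IK_I(\ts)D_I^{-1})^{-1}\|\le2$. This gives $\|D_I\varepsilon_t\|\lesssim T^{-3}(1+\|\alpha\|)$. Finally, $\E\|\alpha\|^2\le\E\|y-\mu\|^2\lesssim T$. \qed

\end{document}
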